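# Zeroth-order Minimization of the Maximal Loss via Variance Reduction: Sublinear Dependence on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivative-free methods usually pay a factor $d$, the problem dimension, for the lack of gradients. We show that this factor can be reduced polynomially when the objective is the maximum of many black-box losses. Our main result is that a linear program with $n$ unknown constraints in $d$ variables can be solved to accuracy $\delta$ with

$$O\big((nd^{1/3}+n^{1/2}d^{3/2})\operatorname{polylog}(d/\delta)\big)$$

evaluations of single constraints. For large $n$ this is about $d^{1/3}$ evaluations per constraint. Reading a constraint takes about $d$ evaluations, and interior-point methods take about $\sqrt d$ iterations. For smooth non-convex losses, the same cost per iteration suffices to find an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations. With recursive variance reduction, the amortized cost falls to about $d^{1/5}$ evaluations per loss and iteration. The methods reuse stored Gaussian directions, but only to decide which losses to examine. The iterates can therefore be coupled to a sequence that is independent of these directions.

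## 1 Introduction

Many models can be evaluated but not differentiated. A standard example is a black-box attack on a classifier. In a *universal* attack, one perturbation must succeed on each of many images, and each query concerns a single image. Robust design and constrained simulation have the same form. This paper studies the problem

$$\min_{x\in\mathbb R^d} f(x):=\max_{i\in[n]}F_i(x). \tag{1.1}$$

One call to the zeroth-order oracle ($\mathcal{SZO}$) returns $F_i(x)$ for a chosen index $i$ and point $x$. We count the number of calls.

The usual substitute for a gradient is the estimator

$$\frac{F_i(x+\mu u)-F_i(x)}{\mu}\,u,\qquad u\sim N(0,I_d). \tag{1.2}$$

Its variance introduces a factor $d$ into the rates of Nesterov and Spokoiny [2] and Ghadimi and Lan [3]. Variance reduction over samples improves the dependence on $n$ and on the accuracy, but keeps this factor [4, 5].

Liu, Cheng, Hsieh and Tao [1] asked whether variance reduction over *search directions* can lower the dimension factor, and how many Gaussian directions should be stored. For an average of smooth losses they stated a complexity of $O(\varepsilon^{-2}\max\{d^{2/3}B^{1/3},d^{1/3}B^{2/3}\})$, where $B=\min\{n,\varepsilon^{-2}\}$. This bound cannot hold as stated, because one quadratic already needs $\Omega(d)$ evaluations (Proposition 3.1). Their analysis averages over the stored directions as if the inner iterates were independent of them, although those directions generate the iterates.

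Their question nevertheless has a positive answer for (1.1), which expresses the goal of their universal attack. Our contributions are as follows.

- We give a valid way to reuse Gaussian directions. The estimates only *screen* the losses, and each reported violation is confirmed by a direct query.
- For affine losses we obtain an accurate solution with $\tilde O(d^{1/3})$ evaluations per loss when $n$ is large. No margin, sparsity or distributional assumption is needed.
- For smooth non-convex losses we obtain the factor $d^{1/3}$ per iteration, and an amortized factor $d^{1/5}$.

### 1.1 Our results

We call the approach stochastic zeroth-order variance-reduced screening (SZVS). It has a barrier version, SZVS-B, and a Euclidean version, SZVS-E. Write $T=1+L_1\Delta/\varepsilon^2$, where $L_1$ is the smoothness constant and $\Delta$ bounds the initial gap.

**Table 1.** $\mathcal{SZO}$ complexity of (1.1), omitting logarithms. Gradients in earlier methods are replaced by finite differences.

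| Method | Affine losses, accuracy $\delta$ | Smooth non-convex losses |
|---|---|---|
| Full linearization [6] | $nd$ | $ndT$ |
| Primal–dual sampling [7] | $(n+d)\delta^{-2}$ | – |
| Ball acceleration [8, 9] | $n\delta^{-2/3}+d\delta^{-2}$ | – |
| **SZVS-B** | $nd^{1/3}+n^{1/2}d^{3/2}$ | $(nd^{1/3}+n^{1/2}d^{3/2})T$ |
| **SZVS-E** | $(n+d^2)\delta^{-1/2}$ | $nd+(n+d^2)d^{1/5}T$ |

For affine losses there is a transition at $n\approx d$. If $n\le d/4$, a constant fraction of the $nd$ evaluations is necessary. Once $n/d$ exceeds a polylogarithm, SZVS-B uses $o(nd)$. For $n\ge d^{7/3}$ it uses $\tilde O(nd^{1/3})$.

**Scope.** These are query bounds. One step of SZVS-B maximizes a convex quadratic over a known convex set, and we do not claim polynomial running time. We also do not prove that the exponents $1/3$ and $1/5$ are optimal.

### 1.2 Other Related work

The closest query bounds are those of Clarkson, Hazan and Woodruff [7], Carmon et al. [8] and Asi et al. [9]. They depend polynomially on $1/\delta$. The term $n\delta^{-2/3}$ is optimal for general convex losses in high dimension [8], and Theorem 3.3 improves it for affine losses. Gladin, Popova and Babinskii [10] count value and subgradient queries separately for finite maxima. Zeroth-order methods for non-convex constraints appear in [11, 12]. Recent zeroth-order lower bounds for other oracle models appear in [13, 14].

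Lee and Sidford [15] solve explicit linear programs in $\tilde O(\sqrt d)$ interior-point iterations. Apers and Gribling [16] combine such iterations with row sampling in a quantum algorithm. A classical method that evaluates every constraint once per iteration would use about $n\sqrt d$ queries. An iteration count of $d^{1/3}$ is known for $\ell_\infty$ regression, with polynomial dependence on the accuracy [17].

Several of our tools come from earlier work.

- Sampling constraints and retaining all violators is due to Clarkson [18].
- Our price update is a short-step argument in the manner of Renegar [19].
- Verifying the output of a sketch, so that iterates do not depend on it, is used by van den Brand, Lee, Sidford and Song [20]. Their algorithm reads the whole matrix.
- Our direction list is an online volumetric spanner [21], and our recursive splitting is a heavy-hitter search [22].
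- The recursive gradient estimate is that of SARAH and SPIDER [23, 5].

The main new ingredient is a barrier method in which the slacks of unread constraints essentially only increase. Old sketches then stay accurate for the entire run.

Section 2 fixes notation. Section 3 presents the algorithms and theorems. Section 4 returns to universal attacks, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminary

Norms are Euclidean and $\mathbb B$ is the unit ball of $\mathbb R^d$. For $y\in\mathbb R^d$ put $\hat y=(y,1)$. The last coordinate of $v\in\mathbb R^{d+1}$ is $w(v)$. The notation $\tilde O$ hides powers of logarithms of $d$, $1/\delta$, $T$ and $L_0/\varepsilon$. It hides no dependence on $n$.

**Assumption 2.1.** In the non-convex problem, each $\nabla F_i$ is $L_1$-Lipschitz, $f(x_0)-\inf f\le\Delta$, and $\|\nabla F_i\|\le L_0$ on $\{f\le f(x_0)\}$. These constants are known, and $\varepsilon\le L_0$.

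**Definition 2.1.** A point $x$ is *$\varepsilon$-stationary* if some probability vector $\lambda$ satisfies

$$\Big\|\sum_i\lambda_i\nabla F_i(x)\Big\|\le\varepsilon,\qquad \sum_i\lambda_i\big(f(x)-F_i(x)\big)\le\varepsilon^2/L_1 .$$

For $n=1$ this is $\|\nabla f(x)\|\le\varepsilon$. All our upper bounds reduce to the following problem.

**Definition 2.2 (feasibility problem).** Let $C\subseteq\mathbb B$ be a known convex body and $\delta\in(0,1/2]$. There are unknown *rows* $a_1,\dots,a_n\in\mathbb R^{d+1}$ with $\|a_i\|\le1$. They are accessed through deterministic oracles $O_i$ that are exact on coordinate vectors and satisfy

$$|O_i(z)-\langle a_i,z\rangle|\le\zeta\|z\|.$$

A *solution* is a point $y\in C$ with $\langle a_i,\hat y\rangle\ge-\delta$ for all $i$. The instance is *strictly feasible* if some $y^*\in C$ has $\langle a_i,\hat y^*\rangle\ge\delta$ for all $i$.

To *read* a row is to learn it with $d+1$ queries. The error $\zeta$ accommodates finite differences.

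We fix

$$p=\Big(\frac{\delta}{2dT}\Big)^{c_0},\qquad J=\lceil2\log_2(1/p)\rceil,\qquad \zeta\le p^2, \tag{2.1}$$

with $T=1$ for affine problems. The absolute constant $c_0$ is large enough that $d$, $T$, $1/\delta$ and the quantities $S,K,N,k,m,R$ introduced below are all at most $p^{-1/10}$.

## 3 Zeroth-order screening via variance reduction

Both algorithms test a candidate $v\in\mathbb R^{d+1}$ with the same procedure. It uses a tolerance $\tau$ that bounds the oracle error at $v$. For each unread row it also uses a scale $\sigma_i\ge20\tau$ and an estimate $e_i(v)$ of $\langle a_i,v\rangle$. The estimates are computed from stored data, at no query cost.

> **Procedure Check$(v)$**
>
> (a) Draw $dJ$ indices independently and uniformly. If an unread one has $O_i(v)<-\tau$, read the first such row and return *cut*.
>
> (b) Query, in increasing order, the unread rows with $e_i(v)<-\sigma_i/4$. At the first one with $O_i(v)<-\sigma_i/2$, read it and return *cut*.
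>
> (c) Query all unread rows. If some $O_i(v)<-\sigma_i/2$, abort the run. Otherwise read all rows with $O_i(v)<-\tau$ and return *accept*.

SZVS-B starts by reading a multiset $\mathcal B$ of $B=\Theta(d\eta^{-1}\log(1/\eta))$ independent uniform rows, where $\eta\in[d^{-2/3}/4,\,1/4]$. It accumulates accepted vectors in a sum $X$. Given $X$ and a price $\pi>0$, define

$$\mathcal K=\{t\hat y:t\ge0,\ y\in C\}\cap\{v:\langle a_i,v\rangle\ge0\text{ for all read rows}\},$$

$$U(v)=\frac1B\sum_{i\in\mathcal B}\log\frac{1+\langle a_i,X+v\rangle}{1+\langle a_i,X\rangle}-\pi w(v), \tag{3.1}$$

$$V=\max_{v\in\mathcal K}U(v),\qquad Q=\{v\in\mathcal K:U(v)\ge2\eta\}.$$

These objects are known to the algorithm and always refer to its current state.

The algorithm also keeps a list of directions $h_1,h_2,\dots$ and estimates $G_{il}$ of $\langle a_i,h_l\rangle$. A *Gaussian combination* over an index set $I$ is $u=\sum_{l\in I}\gamma_lh_l$, with fresh independent $\gamma_l\sim N(0,1)$. Put $\theta=1/(80c_1J)$, with $c_1$ from Lemma A.3.

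> **Procedure Sketch$(i,I)$**
>
> If $I=\{l\}$, set $G_{il}=O_i(h_l)$. Otherwise query $O_i$ at $J$ Gaussian combinations over $I$.
>
> - If some answer exceeds $\theta\sigma_i$ in absolute value, split $I$ into halves and recurse.
> - If none does, call $I$ a *leaf*. Draw one more combination $u=\sum_l\gamma_lh_l$ and set $G_{il}=O_i(u)\gamma_l$ for $l\in I$.

On each leaf this is the estimator (1.2).

> **Algorithm 1: SZVS-B**
>
> Read $\mathcal B$. Set $X=0$ and $H=10^{-4}I$. Let $\pi_s=2(1+\sqrt\eta/3)^{-s}$, let $S$ be minimal with $\pi_{S-1}\le\delta^2/21$, and put $\tau=1/(100S)$.
>
> **For** epochs $s=0,\dots,S-1$, with $\pi=\pi_s$:
>
> 1. Set $\sigma_i=1+O_i(X)$ for each unread row.
> 2. While some $h\in Q$ has $h^\top H^{-1}h>1$, append $h$ to the list and add $hh^\top$ to $H$. Use a fixed rule to choose $h$.
> 3. Run Sketch$(i,I)$ for each unread row, where $I$ indexes the directions appended in this epoch, if any.
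> 4. While $V>3\eta$, run Check at the centroid $v$ of $Q$, with $e_i(v)=\sum_l(h_l^\top H^{-1}v)G_{il}$. On acceptance, set $X\leftarrow X+v$ and end the epoch.
>
> **Output** the point $y$ with $\hat y=X/w(X)$, provided that $w(X)\ge1/\delta$.

The run aborts if Step 4 meets a set $Q$ of zero volume or needs more than $K=\tilde O(d)$ calls in one epoch. The value of $K$ is given in Lemma B.4.

### 3.1 Convergence analysis

The proofs of the next two theorems are in Appendix B.

**Theorem 3.1.** *Every output of Algorithm 1 is a solution. On a strictly feasible instance, with probability at least $2/3$, it produces an output using*

$$\tilde O\big(n\eta^{-1/2}+nd\eta+d^2/\eta\big) \tag{3.2}$$

*queries.*

**Theorem 3.2.** *Let $F_i(y)=\langle g_i,y\rangle+b_i$ with $\|g_i\|\le1$ and $|b_i|\le1$. Let $C\subseteq\mathbb B$ be a known convex body and $\delta\in(0,1/2]$. A randomized algorithm finds, with probability at least $2/3$, a point $y\in C$ with $f(y)\le\min_Cf+\delta$. Its $\mathcal{SZO}$ complexity is*

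$$O\big(\max\{nd^{1/3},\,n^{1/2}d^{3/2}\}\operatorname{polylog}(d/\delta)\big).$$

#### 3.1.1 Variance reduction for the search directions

A step in $Q$ can change a few slacks by an arbitrarily large factor. However, the squared relative change, truncated at $1$, averages only $O(\eta)$ over the rows. Sketch isolates large entries and pays only for this truncated quantity. The whole run appends $\tilde O(d)$ directions, so an average row needs $\tilde O(d\eta)$ Gaussian queries, plus $\tilde O(1)$ per epoch.

There are $\tilde O(\eta^{-1/2})$ epochs. The two costs balance at $\eta\approx d^{-2/3}$, which gives about $d^{1/3}$ Gaussian directions per loss.

#### 3.1.2 Variance reduction for the samples

The barrier (3.1) is an average, so its number of epochs depends on $\eta$ and $\delta$ alone. The sample $\mathcal B$ controls the truncated changes of all rows, and costs the last term of (3.2). The mini-batch in Check finds common violations, which leaves only rare ones to the sketches.

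### 3.2 SZVS with Euclidean geometry

The second algorithm uses vectors $G_i\in\mathbb R^d$ that estimate the first $d$ coordinates of the rows.

> **Algorithm 2: SZVS-E**
>
> Given an integer $m$, put $\sigma_i=m\delta$ and $\tau=\delta/100$. Let $P$ be the current set of $y\in C$ with $\langle a_i,\hat y\rangle\ge0$ for all read rows.
>
> **Repeat** until $m$ points have been accepted:
>
> 1. Let $y_0$ be the minimum-norm point of $P$. Query $O_i(\hat y_0)$ for all unread rows.
> 2. While $\min_P\|y\|^2\le\|y_0\|^2+1/m$, let $y$ be the centroid of $P\cap\{\|y\|^2\le\|y_0\|^2+2/m\}$. Run Check$(\hat y)$ with $e_i(\hat y)=O_i(\hat y_0)+\langle G_i,y-y_0\rangle$. On acceptance, store $y$ and end the epoch.
>
> **Output** the average of the accepted points.

The run aborts if $P$ is empty, if a centroid is requested for a set of zero volume, or if an epoch needs more than $K=\lceil3d\log(2m/\delta)\rceil+1$ calls.

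**Theorem 3.3.** *The problem of Theorem 3.2 can also be solved with probability at least $2/3$ using $\tilde O((n+d^2)\delta^{-1/2})$ calls to $\mathcal{SZO}$.*

### 3.3 SZVS for non-convex function

Put $r=\varepsilon/(8L_1)$, $\delta=\varepsilon/(64L_0)$ and $\mu=p^2L_0/(L_1\sqrt d)$. At the iterate $x_t$, evaluate all $F_i(x_t)$ and define

$$\partial_i^t(z)=\frac{\|z\|}{\mu}\Big(F_i\big(x_t+\mu z/\|z\|\big)-F_i(x_t)\Big),\qquad\partial_i^t(0)=0.$$

Let $g_i^t$ be the vector of values of $\partial_i^t$ on the coordinate vectors. We do not compute it unless needed. Consider the feasibility problem on $C=\mathbb B$ with rows

$$a_i=\frac1{8L_0}\Big(-g_i^t,\ \min\Big\{\frac{f(x_t)-F_i(x_t)}r,\,4L_0\Big\}-\frac\varepsilon2\Big). \tag{3.3}$$

If the solver returns $y$, set $x_{t+1}=x_t+ry$. If it returns nothing, output $x_t$.

With Algorithm 2 we also reduce variance across iterations. Every $R=\lceil d^{4/5}\rceil$ iterations, starting at $t=0$, compute $\tilde g_i^t=g_i^t$ for all $i$. At the other iterations draw fresh $u_1,\dots,u_m\sim N(0,I_d)$ and set

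$$\tilde g_i^t=\tilde g_i^{t-1}+\frac1m\sum_{j=1}^m\big(\partial_i^t(u_j)-\partial_i^{t-1}(u_j)\big)u_j . \tag{3.4}$$

Algorithm 2 then uses $G_i=-\tilde g_i^t/(8L_0)$.

**Theorem 3.4.** *Under Assumption 2.1, an $\varepsilon$-stationary point can be found with probability at least $2/3$ with either of the following $\mathcal{SZO}$ complexities:*

1. *$\tilde O\big((nd^{1/3}+n^{1/2}d^{3/2})T\big)$, using Algorithm 1;*
2. *$\tilde O\big(nd+(n+d^2)d^{1/5}T\big)$, using Algorithm 2 and (3.4).*

Theorems 3.3 and 3.4 are proved in Appendix C. The next proposition shows why Theorem 3.2 needs both the maximum and a large $n$. Its proof, in Appendix D, is a standard Gaussian argument.

**Proposition 3.1.** *Let $d$ be sufficiently large and $n\le e^{d/4}$. Each of the following tasks needs $\Omega(nd)$ evaluations for success probability $2/3$:*

1. *minimizing the average of $n$ linear $1$-Lipschitz functions over $\mathbb B$ to accuracy $0.1/\sqrt n$;*
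2. *minimizing their maximum to the same accuracy, when $n\le d/4$;*
3. *for $n=1$, finding a $\frac12$-stationary point of $\langle g,x\rangle+\frac12\|x\|^2$, where $\|g\|\le2$.*

## 4 Application to universal adversarial examples

Let a classifier have smooth scores $Z_j$. For images $\xi_i$, a target class $j^*$ and a weight $\beta\ge0$, take the losses

$$F_{i,j}(x)=Z_j(\xi_i+x)-Z_{j^*}(\xi_i+x)+\beta\|x\|^2,\qquad j\ne j^*.$$

One model evaluation implements an $\mathcal{SZO}$ call. If the maximal loss is negative, the perturbation $x$ sends every image to the target class. Theorem 3.4 finds a stationary point of this objective. For many images, it spends a number of evaluations per image and iteration that is sublinear in the number of pixels.

Stationarity does not guarantee a successful attack, and ReLU networks do not satisfy Assumption 2.1. We report no experiments.

## 5 Conclusion

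Stored Gaussian directions can reduce the dimension factor of zeroth-order optimization when they are used to screen the losses in a maximum. For a large linear program, about $d^{1/3}$ evaluations per constraint suffice. For smooth non-convex losses, about $d^{1/5}$ evaluations per loss and iteration suffice after amortization. The optimal exponents and a polynomial-time implementation of Algorithm 1 remain open.

## A Technical Lemma

We use three known results.

**Lemma A.1 [24].** *A halfspace that does not contain the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

**Lemma A.2 [25].** *Let a set system on $[n]$ have VC dimension $O(d)$. With probability at least $0.9$, a uniform sample of size $O(d\eta^{-1}\log(1/\eta))$ has the following property. The true frequency of every set in the system is at most twice its sample frequency plus $\eta$.*

**Lemma A.3 (Bernstein's inequality [26, §2.7–2.8]).** *For fixed vectors $\alpha_j,z_j$ and independent standard Gaussian vectors $\gamma_j$, with probability at least $1-2^{-J}$,*

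$$\Big|\sum_j\big(\langle\alpha_j,\gamma_j\rangle\langle z_j,\gamma_j\rangle-\langle\alpha_j,z_j\rangle\big)\Big|\le c_1J\Big(\sum_j\|\alpha_j\|^2\|z_j\|^2\Big)^{1/2},$$

*where $c_1\ge1$ is an absolute constant.*

Check has three deterministic properties, whatever the estimates are.

- **(P1)** A row read on a cut has $\langle a_i,v\rangle<0$.
- **(P2)** On acceptance, every previously unread row has $\langle a_i,v\rangle\ge-\sigma_i/2-\tau$.
- **(P3)** On acceptance, every row that remains unread has $\langle a_i,v\rangle\ge-2\tau$.

Define the *reference run* by letting step (b) go through **all** unread rows. We continue to generate the estimates alongside it. They do not affect this run, so the Gaussian vectors remain independent standard Gaussians after conditioning on it.

**Lemma A.4 (screening).** *Suppose a run makes at most $N_c\le p^{-1/2}$ calls to Check, of which at most $N_a$ reach (c). Suppose that, conditionally on the reference run, each estimate satisfies*

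$$|e_i(v)-\langle a_i,v\rangle|\le\sigma_i/8 \tag{A.1}$$

*with probability at least $1-p$. Then, with probability at least $0.95$, the actual run equals the reference run and Check uses $O(N_c(dJ+n/d)+N_an)$ queries in total.*

*Proof.* Call an unread row *negative* if $O_i(v)<-\tau$, and *misestimated* if (A.1) fails. Exclude three events in the reference run.

1. Some call reaches (b) with more than $n/d$ negative rows. This has probability at most $N_ce^{-J}$.
2. Some row selected in (b) is misestimated. This has probability at most $N_cp$.
3. Some call has more than $n/d$ misestimated rows. By Markov's inequality, this has probability at most $N_cdp$.

By (2.1), these probabilities sum to less than $0.05$.

A row selected in (b) by the reference run has $e_i(v)<-\sigma_i/2+\tau+\sigma_i/8<-\sigma_i/4$. The actual run therefore selects the same row. If the reference run selects none, neither does the actual run. By induction the runs coincide.

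A row queried in (b) is either misestimated or has $O_i(v)<-\sigma_i/8+\tau<-\tau$. So (b) examines at most $2n/d$ rows. Step (c) reads at most $n/d$ rows and costs $O(n)$. Step (a) and the reading of a cut cost $O(dJ)$. ∎

## B Convergence proof for SZVS-B

### B.1 Convergence tool

For $v\in\mathcal K$ and $i\in\mathcal B$, put $t_i=\langle a_i,v\rangle/(1+\langle a_i,X\rangle)$. These rows are read before any acceptance, so $0\le t_i\le\|v\|\le\sqrt2\,w(v)$. Writing $\mathbb E_{\mathcal B}$ for the sample average,

$$U(v)=\mathbb E_{\mathcal B}\log(1+t_i)-\pi w(v).$$

All prices lie in $[\delta^2/25,2]$. Since $\log(1+t)\le\sqrt t$, the inequality $U(v)\ge0$ implies

$$\|v\|\le2/\pi^2\le N:=1250\,\delta^{-4}. \tag{B.1}$$

In particular, $V$ is attained and $Q$ is compact and convex.

**Lemma B.1.** *We have $V\le4\eta$ at the start of every epoch and $V\le3\eta$ at the end of every completed epoch.*

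*Proof.* Initially $\pi=2$, so $V=0$. Reading rows cannot increase $V$.

Suppose an epoch starts with $V\le4\eta$. If it ends without acceptance, then $V\le3\eta$ by the loop condition. If it accepts $v$, the new objective is $v'\mapsto U(v+v')-U(v)$. For $v'$ in the new cone, $v+v'$ belongs to the old cone. Hence the new maximum is at most $4\eta-2\eta$.

Now lower the price to $\pi'=\pi/(1+\sqrt\eta/3)$. Let $v$ attain the new maximum $V'$, and put $q_i=t_i/(1+t_i)$. Optimality along the ray through $v$ gives $\pi'w(v)=\mathbb E_{\mathcal B}q_i$. Thus

$$V'=\mathbb E_{\mathcal B}[-\log(1-q_i)-q_i]\ge\tfrac12\mathbb E_{\mathcal B}q_i^2\ge\tfrac12(\pi'w(v))^2 .$$

Comparison with the old price gives

$$V'\le3\eta+(\pi-\pi')w(v)\le3\eta+\tfrac13\sqrt{2\eta V'} .$$

If $V'>4\eta$, the right side is less than $(3/4+\sqrt2/6)V'<V'$, a contradiction. ∎

**Lemma B.2.** *If row $i$ is unread at the start of epochs $s\le s'$, its scales satisfy $\sigma_i^{s'}\ge0.97$ and $\sigma_i^s\le2\sigma_i^{s'}$. Moreover, every row satisfies $1+\langle a_i,X\rangle>0$ throughout the run.*

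*Proof.* The oracle error at $X$ and at every candidate is at most $\zeta SN\le\tau\le0.01$. By (P3), while a row stays unread, the decreases of $1+\langle a_i,X\rangle$ total at most $2\tau S=0.02$. So $\sigma_i^{s'}\ge0.97$ and $\sigma_i^s\le\sigma_i^{s'}+0.04$.

If the row is read at an acceptance, (P2) shows that the new value of $1+\langle a_i,X\rangle$ is at least $\sigma_i/2-2\tau>0$. All later candidates have nonnegative inner product with a read row. ∎

**Lemma B.3.** *With probability at least $0.9$ over $\mathcal B$, in every epoch and for every $h\in Q$,*

$$\sum_{i\ \mathrm{unread}}\min\{1,\langle a_i,h\rangle^2/\sigma_i^2\}=O(\eta n).$$

*Proof.* Define $t_i$ using $h$. By Lemma B.1,

$$4\eta\ge U(h/2)-\tfrac12U(h)=-\tfrac12\mathbb E_{\mathcal B}\log\Big(1-\frac{t_i^2}{(2+t_i)^2}\Big)\ge\tfrac1{18}\mathbb E_{\mathcal B}\min\{1,t_i^2\}.$$

Consider the sets $\{i:|\langle a_i,h\rangle|>\rho(1+\langle a_i,X\rangle)\}$, over all $h,X\in\mathbb R^{d+1}$ and $\rho\in(0,1)$. Each is defined by a union of two halfspaces in $a_i$, so this system has VC dimension $O(d)$. Apply Lemma A.2 and integrate against $2\rho\,d\rho$. This gives

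$$\frac1n\sum_i\min\Big\{1,\frac{\langle a_i,h\rangle^2}{(1+\langle a_i,X\rangle)^2}\Big\}\le145\eta .$$

Finally, unread rows have $\sigma_i\ge(1+\langle a_i,X\rangle)/2$. ∎

### B.2 Convergence analysis

**Lemma B.4.** *Take $K=\lceil3(d+1)\log(4N/(\eta\delta))\rceil+1$. Every output of Algorithm 1 is a solution. On a strictly feasible instance, the reference run produces an output.*

*Proof.* By Lemma B.2, an output has $\langle a_i,\hat y\rangle\ge-1/w(X)\ge-\delta$. It lies in $C$ by convexity.

Assume strict feasibility, and put $C^*=y^*+\frac\delta2(C-y^*)$. Every $y\in C^*$ satisfies $\langle a_i,\hat y\rangle\ge0$ for all rows. Hence

$$Z=\{t\hat y:0\le t\le\eta/2,\ y\in C^*\}\subseteq\mathcal K .$$

If $v_0\in\mathcal K$ has $U(v_0)>3\eta$, then $U(v_0+z)\ge U(v_0)-\pi w(z)>2\eta$ for all $z\in Z$. So $\operatorname{vol}Q\ge\operatorname{vol}Z>0$ whenever $V>3\eta$.

By (B.1), $\operatorname{vol}Q\le(4N/(\eta\delta))^{d+1}\operatorname{vol}Z$. By (P1) and Lemma A.1, each cut multiplies $\operatorname{vol}Q$ by at most $1-1/e$. Thus $K$ calls suffice in every epoch. The reference run never aborts in (c), so it completes all epochs.

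At the end, apply $V\le3\eta<1$ to $v=\hat y^*/\pi$:

$$\log\Big(1+\frac{\delta}{\pi(1+\sqrt2\,w(X))}\Big)-1\le1 .$$

Therefore $1+\sqrt2\,w(X)\ge\delta/(7\pi)\ge3/\delta$, which gives $w(X)\ge1/\delta$. ∎

**Lemma B.5.** *The run appends at most $k=O(d\log(dN))$ directions. For each candidate $v$, the coefficients $z_l=h_l^\top H^{-1}v$ satisfy $\|z\|\le1$ and $\|v-\sum_lz_lh_l\|\le0.01$.*

*Proof.* Each direction at least doubles $\det H$. After $j$ directions, (B.1) gives $2^j\le(1+10^4jN^2)^{d+1}$, which bounds $j$.

The set $Q$ only shrinks between Step 2 and an acceptance. Each candidate therefore satisfies

$$1\ge v^\top H^{-1}v=10^{-4}\|H^{-1}v\|^2+\|z\|^2 .$$

The claims follow because $v-\sum_lz_lh_l=10^{-4}H^{-1}v$. ∎

**Lemma B.6.** *Conditionally on the reference run, each estimate satisfies (A.1) with probability at least $1-p$.*

*Proof.* Fix a call and an unread row $i$. Put $\alpha_l=\langle a_i,h_l\rangle$. A Gaussian combination over $I$ satisfies

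$$\langle a_i,u\rangle\sim N(0,\|\alpha_I\|^2),\qquad \mathbb E\|u\|^2\le|I|N^2 .$$

Suppose a node $I$ from epoch $s$ has $\|\alpha_I\|>4\theta\sigma_i^s$. An answer can be at most $\theta\sigma_i^s$ in absolute value only if $|\langle a_i,u\rangle|\le\|\alpha_I\|/2$ or the oracle error exceeds $\theta\sigma_i^s$. The first event has probability below $0.4$. The second has probability below $0.1$, by Chebyshev's inequality and (2.1). So $I$ becomes a leaf with probability at most $2^{-J}$.

There are at most $2k$ nodes. Using Lemma B.2, with probability at least $1-2k2^{-J}$, every leaf from every epoch so far has

$$\|\alpha_I\|\le8\theta\sigma_i ,$$

where $\sigma_i$ is the current scale. Condition on such a collection of leaves. Their final Gaussian combinations are fresh.

The error in $e_i(v)=\sum_lz_lG_{il}$ has three parts.

1. The sampling error has the form in Lemma A.3. The leaves are disjoint and $\|z\|\le1$. So it is at most $8c_1J\theta\sigma_i=\sigma_i/10$, except with probability $2^{-J}$.
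2. The oracle errors have expected absolute sum at most $\zeta N\sum_I\sqrt{|I|}\,\|z_I\|\le\zeta N\sqrt k$, summing over leaves and singletons. They exceed $0.01$ with probability at most $100\zeta N\sqrt k$.
3. The remainder in Lemma B.5 contributes at most $0.01$.

Since $\sigma_i\ge0.97$, the total is at most $\sigma_i/8$. By (2.1), the failure probabilities sum to less than $p$. ∎

### B.3 Complexity analysis

**Proof of Theorem 3.1.** Lemma B.4 gives correctness. By Lemmas B.6 and A.4, with probability at least $0.95$ the actual run equals the reference run, and Check costs

$$O\big(SK(dJ+n/d)+Sn\big)=\tilde O\big(S(n+d^2)\big).$$

To bound the cost of Sketch, condition on a reference run for which Lemma B.3 holds. By Chebyshev's inequality, a visited node $I$ splits with probability at most

$$\min\Big\{1,\frac{2J(\|\alpha_I\|^2+\zeta^2N^2|I|)}{\theta^2\sigma_i^2}\Big\}\le\frac{2J}{\theta^2}\sum_{l\in I}\Big(\min\{1,\alpha_l^2/\sigma_i^2\}+\eta\Big).$$

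Each index belongs to $O(\log k)$ nodes. Sum over the rows and the $k$ directions, using Lemma B.3. The expected number of splits is $\tilde O(nk\eta)$.

There are at most $nS$ roots, each split creates two nodes, and each node costs at most $J+1$ queries. By Markov's inequality, Sketch costs $\tilde O(nS+nd\eta)$ with probability at least $0.9$.

Step 1 costs at most $nS$ in total, and reading $\mathcal B$ costs $\tilde O(d^2/\eta)$. Since $S=\tilde O(\eta^{-1/2})$, the sum is (3.2). The total failure probability is at most $0.25$. ∎

Every output is valid. We may therefore stop a run at its query bound and repeat it $O(\log(1/p))$ times, reducing the failure probability to $p$.

**Proof of Theorem 3.2.** If $n\le d$, read everything, at cost $O(nd)\le O(n^{1/2}d^{3/2})$. Otherwise take

$$\eta=\tfrac14\max\{d^{-2/3},\sqrt{d/n}\}.$$

Then (3.2) is $\tilde O(nd^{1/3}+n^{1/2}d^{3/2})$.

Query all $b_i=F_i(0)$. For a level $\lambda\in[-3,3]$, use the rows $a_i=(-g_i,\lambda-b_i)/5$ and accuracy $\delta'=\delta/11$. Each exact oracle query costs one $\mathcal{SZO}$ call. The instance is strictly feasible if $\lambda\ge\min_Cf+5\delta'$, and any solution has $f(y)\le\lambda+5\delta'$.

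Bisect $[-3,3]$ to width $\delta'$, keeping a solution for the upper endpoint. Unless a repeated solver fails on a strictly feasible level, the lower endpoint stays below $\min_Cf+5\delta'$. The final solution then has $f(y)\le\min_Cf+11\delta'$. A union bound over the $O(\log(1/\delta))$ levels finishes the proof. ∎

## C Convergence proof for SZVS-E and non-convex function

### C.1 Convergence tool

Let $a_i'$ be the first $d$ coordinates of $a_i$.

**Lemma C.1.** *Algorithm 2 has at most $2m$ epochs, and every output is a solution. Its reference run produces an output on a strictly feasible instance. At a candidate $y$, with $h=y-y_0$, the bound (A.1) follows from*

$$|\langle G_i-a_i',h\rangle|\le m^{3/2}\delta\|h\|/16 . \tag{C.1}$$

*Proof.* An epoch completed without acceptance raises $\min_P\|y\|^2$ by more than $1/m$. There are at most $m$ such epochs before $P$ is empty. This gives the bound on epochs.

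Fix a row. By (P2) and (P3), its value is at least $-2\tau$ at every accepted point, with at most one exception. At the exception, where the row is read, its value is at least $-m\delta/2-\tau$. The average is therefore at least $-\delta/2-2\tau\ge-\delta$.

Assume strict feasibility and take $C^*$ from Lemma B.4. If $y_1\in P$ has $\|y_1\|^2\le\|y_0\|^2+1/m$, then the set in Step 2 contains $(1-1/m)y_1+C^*/m$. Its volume is at least $(\delta/2m)^d\operatorname{vol}C$. By (P1) and Lemma A.1, $K$ calls suffice, and the reference run does not abort.

Finally, optimality of $y_0$ gives $\|h\|^2\le\|y\|^2-\|y_0\|^2\le2/m$. Under (C.1), the estimation error is at most $\tau+\sqrt2\,m\delta/16\le\sigma_i/8$. ∎

### C.2 Convergence analysis

**Lemma C.2.** *The rows (3.3) define an instance of Definition 2.2 with $\zeta\le p^2$, at one $\mathcal{SZO}$ call per query. If $x_t$ is not $\varepsilon$-stationary, this instance is strictly feasible. Every solution satisfies*

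$$f(x_t+ry)\le f(x_t)-\varepsilon^2/(32L_1).$$

*Proof.* Smoothness gives

$$|\partial_i^t(z)-\langle\nabla F_i(x_t),z\rangle|\le\tfrac12L_1\mu\|z\|,\qquad \|g_i^t-\nabla F_i(x_t)\|\le\tfrac12p^2L_0\le\varepsilon/16. \tag{C.2}$$

Hence $\|a_i\|\le1$. Replacing $\langle g_i^t,z\rangle$ by $\partial_i^t(z)$ implements the required oracle.

Put $\Gamma_i=(f(x_t)-F_i(x_t))/r\ge0$. The minimax theorem gives

$$\max_{y\in\mathbb B}\min_i\big(\Gamma_i-\langle\nabla F_i(x_t),y\rangle\big)=\min_\lambda\Big(\sum_i\lambda_i\Gamma_i+\Big\|\sum_i\lambda_i\nabla F_i(x_t)\Big\|\Big),$$

where $\lambda$ ranges over probability vectors. If $x_t$ is not $\varepsilon$-stationary, this value exceeds $\varepsilon$. Let $y^*$ be a maximizer.

If $\Gamma_i\le4L_0$, then $8L_0\langle a_i,\hat y^*\rangle\ge\varepsilon-\varepsilon/16-\varepsilon/2$. Otherwise this quantity is at least $4L_0-2L_0-\varepsilon/2$. Both bounds exceed $\varepsilon/8=8L_0\delta$, which proves strict feasibility.

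A solution has $\langle g_i^t,y\rangle\le\Gamma_i-3\varepsilon/8$. Thus, for every $i$,

$$F_i(x_t+ry)\le f(x_t)-\frac{3\varepsilon r}8+\frac{\varepsilon r}{16}+\frac{L_1r^2}2=f(x_t)-\frac{\varepsilon^2}{32L_1}.$$

∎

### C.3 Complexity analysis

**Proof of Theorem 3.3.** Use the rows and bisection from the proof of Theorem 3.2. For a feasibility instance of accuracy $\delta$, take $m=\lceil4\sqrt{c_1J/\delta}\rceil$ and

$$G_i=\frac1m\sum_{j=1}^mO_i\big((u_j,0)\big)u_j,\qquad u_j\sim N(0,I_d).$$

Conditionally on the reference run, $h$ is fixed. Lemma A.3 bounds the left side of (C.1) by $c_1J\|h\|/\sqrt m$, except with probability $p$. This proves (C.1). Lemmas C.1 and A.4 give cost $\tilde O(m(n+d^2))$, including the formation of the $G_i$. Repetition and bisection add only logarithmic factors. ∎

**Proof of Theorem 3.4.** By Lemma C.2, the iterates stay in $\{f\le f(x_0)\}$ and there are at most $32T$ iterations. The output is $\varepsilon$-stationary unless the solver fails on a strictly feasible instance.

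For part 1, use the feasibility solver from the proof of Theorem 3.2, with failure probability $p$ per iteration. A union bound gives the claim.

For part 2, take $m=\lceil(32c_1J)^{1/2}R^{1/4}\rceil=\tilde O(d^{1/5})$. Condition on the reference run of the *whole* outer method. All iterates and candidates are now fixed, while the vectors in (3.4) are still independent Gaussians.

First suppose that the directional derivatives are exact. Since the last refresh, the error in a direction $h$ is a sum of at most $Rm$ terms of the form in Lemma A.3. Their vectors $\alpha_j$ are gradient differences divided by $8L_0m$, so

$$\|\alpha_j\|\le\frac{L_1r}{8L_0m}=\frac\delta m .$$

Except with probability $2^{-J}$, this error is at most

$$c_1J\delta\sqrt{R/m}\,\|h\|\le m^{3/2}\delta\|h\|/32 .$$

By (C.2), finite differences add an error of expected absolute value at most $Rp^2\|h\|$. It exceeds $\delta\|h\|/32$ with probability at most $32Rp^2/\delta$. So (C.1) holds with probability at least $1-p$.

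Apply Lemma A.4 to all calls of the outer method. There are at most $64TmK$ of them, and $O(Tm)$ reach (c). With probability at least $0.95$, the actual run equals the reference run. By Lemmas C.1 and C.2, it then returns an $\varepsilon$-stationary point.

Algorithm 2 and the updates (3.4) cost $\tilde O(Tm(n+d^2))$ in total. The refreshes cost $O(nd(1+T/R))$. Their sum is $\tilde O(nd+(n+d^2)d^{1/5}T)$. ∎

## D Proof of Proposition 3.1

Draw independent $g_i\sim N(0,I_d/d)$ and put $\bar g=n^{-1/2}\sum_ig_i$. In all three tasks, a query reveals one linear measurement of one $g_i$. Fix the algorithm's random seed and suppose it makes at most $cnd$ queries.

Each query reveals at most one new orthogonal Gaussian coordinate. The posterior mean of $\bar g$ is therefore a martingale whose increments have mean square at most $1/(nd)$. The posterior covariance is at most $I_d/d$. Any $y\in\mathbb B$ determined by the transcript satisfies

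$$\mathbb E\langle\bar g,y\rangle^2\le c+1/d .$$

For small $c$ and large $d$, we get $|\langle\bar g,y\rangle|\le0.1$ with probability at least $0.9$. On this event, both the average and the maximum of the numbers $\langle g_i,y\rangle$ are at least $-0.1/\sqrt n$.

With probability $1-o(1)$, we have $\|\bar g\|\ge0.9$ and $\|g_i\|\le2$ for all $i$. The minimum of the average is then at most $-0.9/\sqrt n$.

If $n\le d/4$, the smallest singular value of the matrix with rows $g_i$ is at least $1-\sqrt{n/d}-0.1\ge0.4$ with probability $1-o(1)$ [26, §7.3]. Some $y\in\mathbb B$ then has $\langle g_i,y\rangle=-0.4/\sqrt n$ for all $i$.

Halving the functions makes them $1$-Lipschitz and leaves a gap of at least $0.15/\sqrt n$ in both cases. This proves parts 1 and 2.

For part 3, the inequalities $\|x+g\|\le1/2$ and $\|g\|\ge0.9$ imply $|\langle g,x/\|x\|\rangle|\ge\sqrt{0.81-0.25}>0.1$. This has probability at most $0.1$. ∎
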